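# Technical Report: The Cost of Moving a Gripped Disk Among Barely Separated Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential drive robot of radius $r$ holds a disk of radius $\rho$ and must deliver it, without letting go, through a planar field of convex obstacles. Existing reactive guarantees require the obstacles to be more than $2(r+\rho)$ apart. We determine the worst-case cost of lowering this separation to $2\max\{r,\rho\}+2\varepsilon$, for every fixed ratio $\rho/r$ as $\varepsilon\to0$, when the start and the goal lie in open space. Path length and number of reversals stay bounded if and only if $\rho/r$ lies outside the interval $[(\sqrt3-1)/2,\ 1.5955\ldots]$. On the interval we find their exact orders of growth, which are exceptional at the endpoints and, for reversals, at $\rho=r$. The lower bounds hold for every controller. The matching upper bounds are for a planner that has a map.

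## I. INTRODUCTION

In this paper we ask how far the obstacle separation assumption of Vasilopoulos, Vega-Brown, Arslan, Roy and Koditschek [1] can be weakened. Their robot, a disk of radius $r$ with unicycle kinematics, grips a disk of radius $\rho$ and brings it to a goal among unknown convex obstacles. The pair is steered as a single circumscribed disk, so every gap must exceed $2(r+\rho)$. The authors note that this assumption serves their proofs, and they report successful runs without it. Gaps narrower than $2\max\{r,\rho\}$ can make the task impossible. We study what the task costs just above that limit.

### A. Motivation and Related Work

The circumscribed disk is retained in later work on reactive mobile manipulation [2]. Mere feasibility does not need it, and we claim no novelty for that fact. One can slide both centers along a path for the larger disk, like the ladder of Goodman, Pach and Yap [3], and then appeal to controllability [4].

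Such a motion may be very expensive. Laumond et al. [4] related the number of maneuvers to the clearance $\varepsilon$, with parking as the familiar $\varepsilon^{-2}$ example. Jean [5] estimated the complexity of following a given path with a general nonholonomic system. Shavit [6] recently obtained a $\Theta(\varepsilon^{-1/2})$ count for a particular confined car maneuver. These results do not say whether separated *convex* obstacles can force expensive maneuvers on a robot that chooses its own route. Work on pushing a disk with a disk [7], [8] treats narrow passages, but concerns the computation of plans for a pusher that can slide around the object. We know of no earlier determination of the worst-case cost for the model of [1].

Two of our tools are classical. Lemma 1 is the parking maneuver. Lemma 2 is the effect behind the Prytz planimeter, for which, and for the tractrix, see Foote [9].

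### B. Contributions

Let $\lambda=\rho/r$, $\lambda_-=(\sqrt3-1)/2$ and $\lambda_+=1.5955\ldots$, the latter defined by (4) below. For obstacles more than $2\max\{r,\rho\}+2\varepsilon$ apart, a start and goal in open space, and a grip that is never released, we prove the following worst-case orders per unit length of route. Every entry is both an upper and a lower bound.

**Table I**

| Ratio | Length $T$ | Strokes $N$ (reversals plus one) |
|---|---|---|
| $\lambda<\lambda_-$ or $\lambda>\lambda_+$ | $1$ | $1$ |
| $\lambda=\lambda_-$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1/4}$ |
| $\lambda_-<\lambda<\lambda_+$, $\lambda\ne1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $\lambda=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| $\lambda=\lambda_+$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-2/3}$ |

Outside $[\lambda_-,\lambda_+]$, a planner with a map can thus lower the separation to its geometric limit at a constant-factor cost. Inside, no choice of sensors or algorithm can do so.

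### C. Organization of the paper

Section II states the problem. Section III collects the basic maneuvers and defines $\lambda_+$. Section IV gives general upper bounds and reduces the sharper ones to crossing a single channel, which Section V carries out. Section VI proves the lower bounds, and Section VII concludes.

## II. PROBLEM FORMULATION

Scale lengths so that $\max\{r,\rho\}=1$, and put $\mu=\min\{r,\rho\}$ and $L=1+\mu$. The robot has center $\mathbf x=(x_1,x_2)$ and heading $\psi$. Let $\mathbf e=(\cos\psi,\sin\psi)$ and $\mathbf e^\perp=\mathbf J\mathbf e$, where $\mathbf J$ is rotation by $\pi/2$. The object has center $\mathbf y=\mathbf x+L\mathbf e$. As in [1],
$$\dot{\mathbf x}=v\mathbf e,\qquad \dot\psi=\omega,\qquad \dot{\mathbf y}=v\mathbf e+L\omega\mathbf e^\perp. \tag{1}$$
Any piecewise $C^1$ curve can therefore be prescribed for $\mathbf y$.

Write $d_O$ for the distance to an obstacle $O$. The *clearance* of a disk from $O$ is $d_O$ at its center minus its radius. A configuration is *free* if no clearance is negative. A *motion* is a solution of (1) with piecewise continuous inputs, whereas a *path* of configurations need not obey (1).

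A *stroke* is a time interval on which $v\ge0$ throughout or $v\le0$ throughout. For a motion, $T$ is the length of the curve traced by $\mathbf y$, and $N$ is the least number of strokes covering it. Both are invariant under time reversal, and $T\ge\max\{\int|v|,\int|\omega|\}$.

**Assumption 1 (Obstacle separation).** The obstacles are finitely many compact convex subsets of $\mathbb R^2$, at pairwise distances greater than $2+2\varepsilon$.

**Assumption 2 (Open endpoints).** The initial robot center $\mathbf x^0$ and the object's goal $\mathbf p^*$ are at distance at least $5$ from each other and from all obstacles.

A *solution* is a free motion that brings $\mathbf y$ to $\mathbf p^*$. Let $\gamma$ be a shortest curve from $\mathbf x^0$ to $\mathbf p^*$ that keeps distance at least $1+\varepsilon$ from the obstacles, and let $\ell$ be its length. Define
$$T^*=\sup_{\text{instances}}\ \inf_{\text{solutions}}T/\ell,\qquad N^*=\sup_{\text{instances}}\ \inf_{\text{solutions}}N/\ell .$$
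The two costs are minimized separately.

Throughout, $\lambda$ is fixed and $\varepsilon$ is sufficiently small. Constants depend only on $\lambda$. The letter $c$ denotes a sufficiently small positive constant that may change from line to line.

## III. MANEUVERS FOR GRIPPING CONTACT

### A. Local maneuvers

**Lemma 1.** *Suppose that along a path of length $D$ the robot has clearance at least $\alpha$ and the object at least $\beta$, where $0<\alpha\le\beta\le1$. Then its endpoints are joined by a free motion with $T=O(1+D/\alpha)$ and $N=O(1+D/(\alpha\beta))$.*

*Proof.* A displacement of length at most $c\alpha\beta$ is the sum of two straight moves of length $O(c\alpha)$, at headings $\psi$ and $\psi+\beta/8$. Together with rotations in place, these join nearby configurations of the path by a free motion with $T=O(\beta)$ and $N\le2$. Subdivide the path accordingly. ∎

**Lemma 2 (Swing).** *Let $\Gamma$ be a $C^1$ curve starting at $\mathbf y$, with curvature at most $1$ and length $h\le c$. Suppose its initial unit tangent $\mathbf u$ has $\mathbf u\cdot\mathbf e$ at least a fixed positive constant. Let $\mathbf n=\pm\mathbf J\mathbf u$ and $0<\alpha\le h$.*

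*Then $\psi$ can be changed by any amount of size at most $c\alpha h$, with $\mathbf y$ restored, at cost $T=O(h)$ and $N=O(1)$. Meanwhile $\mathbf y$ stays in $\Gamma+[0,\alpha]\mathbf n$, and $\mathbf x$ stays within $O(\alpha)$ of the curve it would trace if $\mathbf y$ simply moved along $\Gamma$.*

*Proof.* Move $\mathbf y$ along $\Gamma$, then by $\alpha\mathbf n$, then back along $\Gamma+\alpha\mathbf n$, then by $-\alpha\mathbf n$. The sign of $v$ is constant on each curved side and changes at most once on each straight side.

Put $\sigma=\int v\,dt$. Since $L\,d\psi=\mathbf e^\perp\cdot d\mathbf y$, along any prescribed curve the derivative of the final heading with respect to the initial one is $\exp(-\sigma/L)$. This gives the claim about $\mathbf x$. Also
$$d\big(\exp(\sigma/L)\,\mathbf e^\perp\big)=L^{-1}\exp(\sigma/L)\,\mathbf J\,d\mathbf y .$$

The loop acts on headings by $M_\alpha=Q_{-\alpha}P^{-1}Q_\alpha P$. Here $P$ is the map induced by $\Gamma$, and $Q_\alpha$ is the flow of $f(\psi)=\mathbf n\cdot\mathbf e^\perp/L$. With $\psi_1=Q_\alpha P\psi$ and $\psi_0=P^{-1}\psi_1$,
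$$\partial_\alpha M_\alpha(\psi)=Q_{-\alpha}'(\psi_0)\Big[\frac{f(\psi_1)}{P'(\psi_0)}-f(\psi_0)\Big]=\frac{Q_{-\alpha}'(\psi_0)}{L^2}\int_\Gamma\exp(\sigma/L)\,\mathbf n\cdot\mathbf J\,d\mathbf y .$$
This has constant sign and size $\Theta(h)$, for all $\psi$. The reversed loop changes $\psi$ in the opposite sense, and lowering $\alpha$ gives all intermediate values. ∎

**Definition 1.** A free configuration is *$\delta$-open* if each disk has at most one obstacle at clearance below $\delta$ and, when the object has such an obstacle $O$, $|\nabla d_O(\mathbf y)\cdot\mathbf e^\perp|\ge\delta$.

**Lemma 3.** *For fixed $\delta$, the endpoints of a path of $\delta$-open configurations of length $D$ are joined by a free motion with $T,N=O(1+D)$.*

*Proof.* The gradient $\nabla d_O$ is Lipschitz where $d_O\ge\mu/2$, uniformly over convex $O$.

From a $\delta$-open configuration $q$, rotate in place through an angle in $[c\delta,2c\delta]$, in the sense that takes the object away from its near obstacle, if it has one. Choose the angle so that $|\nabla d_O(\mathbf x)\cdot\mathbf e|\ge c\delta/4$ for the robot's near obstacle, if it has one. The object now has clearance $\Omega(\delta^2)$. Drive straight for a small multiple of $\delta^2$, in the sense that takes the robot away from its obstacle. Both clearances are now $\Omega(\delta^3)$.

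The rates of increase used here are bounded away from zero. Hence the same inputs give a free motion from any free $q'$ within a distance of $q$ that depends only on $\delta$ and $\lambda$. If that distance is small enough, Lemma 1 joins the two end configurations. Reversing the motion from $q'$ then joins $q$ to $q'$ at bounded cost. Subdivide the path. ∎

### B. Pushing a large object along a line

Let $r<\rho=1$, and write
$$X(t,\varphi)=(t-L\cos\varphi,\ L\sin\varphi)$$
for the robot center when $\mathbf y=(t,0)$ and $\psi=-\varphi$. If the object is pushed to the right along the axis, then $d\varphi/dt=-\sin\varphi/L$, and the robot follows a tractrix. Define
$$k=\sqrt{2r/L},\qquad \tan(\varphi_g/2)=1-k,\qquad \tan(\theta/2)=(1-k)\exp k .$$
For $0<\varphi<\pi/2$ the push preserves
$$I=t+L\ln\frac{\tan(\varphi/2)}{\tan(\theta/2)} . \tag{2}$$

Substitution gives $r\cos\varphi_g+L\sin\varphi_g=1$ and $L\cos\varphi_g-r\sin\varphi_g=Lk$. So on the tractrix $I=0$ the robot grazes the point $\mathbf z=(0,1)$ when its center is at
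$$\mathbf G=X(Lk,\varphi_g)=\mathbf z-r(\sin\varphi_g,\cos\varphi_g). \tag{3}$$

As $r$ increases from $0$ to $1$, the angle $\theta$ decreases strictly from $\pi/2$ to $0$. Hence
$$\sin\theta=\frac{3r-1}{1+r} \tag{4}$$
has a unique root $r_c$. Evaluating both sides gives $0.626<r_c<0.628$. We set $\lambda_+=1/r_c$ and $\theta_c=\theta(r_c)\approx32.8^\circ$.

For $r\le r_c$, let $\bar\theta=\min\{\theta,\arcsin(0.9/L)\}$ and $R=\|X(0,\bar\theta)-\mathbf z\|$. Since $R^2=L^2+1-2L\sin\bar\theta$ and $(2-r)^2=L^2+1-2(3r-1)$,
$$\sqrt2\,r\le R\le2-r . \tag{5}$$
Equality holds on the right only at $r=r_c$, where $\bar\theta=\theta$.

**Lemma 4.** *Let $r\le r_c$, and start the push with the robot at $\mathbf Q=X(t,\varphi)$, where $0\le\varphi\le\bar\theta$. Every point of height at least $1$ that the robot ever touches lies within distance $R$ of $\mathbf Q$.*

*Proof.* The robot never rises, so assume $Q_2\ge1-r$. Translate so that $I=0$. Then $t\ge0$.

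At each instant the points in question form a cap of the robot's disk. Since the center is no higher than $\mathbf Q$, the cap's greatest distance from $\mathbf Q$ is attained at an endpoint of its chord. The right endpoint has abscissa $x_1+\sqrt{r^2-(1-x_2)^2}$, whose derivative along the tractrix has the sign of $r\cos\varphi+L\sin\varphi-1$. Its maximum is thus attained at $\mathbf G$ and equals $0$. All endpoints therefore have abscissa in $[Q_1-r,0]$, and lie within $\max\{\sqrt2r,\|\mathbf z-\mathbf Q\|\}$ of $\mathbf Q$.

If $\mathbf Q$ comes after $\mathbf G$, then $-r\le Q_1\le0$, so $\|\mathbf z-\mathbf Q\|\le\sqrt2r$.

Otherwise, note that the derivative of $\|\mathbf z-\mathbf x\|$ has the sign of $t\cos\varphi+\sin\varphi-L$. This expression vanishes at $\mathbf G$, and for $t\ge0$ its own derivative is $\cos\varphi\,(1-\sin\varphi/L)+t\sin^2\varphi/L>0$. So $\|\mathbf z-\mathbf x\|$ decreases until $\mathbf G$, and $\|\mathbf z-\mathbf Q\|$ is at most its value at the point of the tractrix with angle $\bar\theta$. That point is a right translate of $X(0,\bar\theta)$ and has negative abscissa, so the value is at most $R$. ∎

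## IV. FOLLOWING THE REFERENCE CURVE

### A. General bounds

The closed $(1+\varepsilon)$-neighborhoods of the obstacles are disjoint and convex. Thus $\gamma$ consists of segments and boundary arcs joined tangentially, and its curvature is at most $\nu=1/(1+\varepsilon)$. Parametrize it by arc length. For $u=s'-s\in(0,\pi/\nu)$,
$$(\gamma(s')-\gamma(s))\cdot\gamma'(s')\ge\sin(\nu u)/\nu,$$
and likewise with $\gamma'(s)$. Integrating gives $\|\gamma(s')-\gamma(s)\|\ge(2/\nu)\sin(\nu u/2)$.

So exactly one such $s'$ has $\|\gamma(s')-\gamma(s)\|=L$, and it increases continuously with $s$. The *chord configurations* $\mathbf x=\gamma(s)$, $\mathbf y=\gamma(s')$ form a path of length $O(\ell)$. The first is reached by rotating in place, and the last has $\mathbf y=\mathbf p^*$.

If $\mu<1$, the same estimates with $\nu=1$ give $1<u\le2\arcsin(L/2)<\pi$. Hence, for a constant $c_0>0$,
$$\mathbf e\cdot\gamma'(s)\ge c_0,\qquad \mathbf e\cdot\gamma'(s')\ge c_0 . \tag{6}$$

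**Proposition 1.** *Always $T^*=O(\varepsilon^{-1})$. Moreover $N^*=O(\varepsilon^{-1})$ if $\lambda\ne1$, and $N^*=O(\varepsilon^{-2})$ if $\lambda=1$.*

*Proof.* For $\lambda\le1$, apply Lemma 1 to the chord path with $\alpha=\varepsilon$ and $\beta=\max\{1-\mu,\varepsilon\}$.

For $\lambda>1$, push the object along $\gamma$ for a small constant length $h$. By (6), the heading now differs from the chord heading by $O(h)$. Correct it by $O(1/\varepsilon)$ swings of height $\varepsilon$ along the next piece of $\gamma$, extended straight past $\mathbf p^*$ if necessary. The object stays within $\varepsilon$ of $\gamma$ and the robot within $O(h)<1-\mu$, so the motion is free. Repeat. ∎

### B. Channels

Until the end of Section V assume $\mu<1$. The *gap* $g(\mathbf p)$ is the sum of the distances from $\mathbf p$ to its two nearest obstacles $O,O'$, minus $2$. (It is infinite if there are fewer than two obstacles.) It is $2$-Lipschitz and exceeds $2\varepsilon$. By convexity, we can choose coordinates in which $O$ lies above height $1+\varepsilon$ and $O'$ below height $-1-\varepsilon$. Any other obstacle is called a *third obstacle*.

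**Lemma 5.** *Let $\mathbf p=(t,\zeta)$ be at distance at least $1$ from all obstacles, and let $w=\sqrt{g(\mathbf p)}$ be small.*

*(i) We have $|\zeta|\le w^2$. The points $\mathbf a\in O$ and $\mathbf a'\in O'$ nearest to $\mathbf p$ lie within $O(w)$ of $(t,1)$ and $(t,-1)$.*

*(ii) Any point of a third obstacle within $\sqrt3+w$ of $\mathbf p$ lies within $O(w)$ of one of $(t\pm\sqrt3,0)$. In particular, third obstacles are at distance at least $\sqrt3-O(w)$ from $\mathbf p$.*

*Proof.* (i) One of $d_O,d_{O'}$ is at least $1+|\zeta|$ and the other at least $1$. Also, $\mathbf a-\mathbf p$ has length at most $1+w^2$ and vertical component at least $1-w^2$. The case of $\mathbf a'$ is symmetric.

(ii) Write the point as $(t+b_1,b_2)$. It is more than $2$ away from both $\mathbf a$ and $\mathbf a'$, so
$$b_1^2+(|b_2|-1)^2\ge4-O(w). \tag{7}$$
Together with $b_1^2+b_2^2\le3+O(w)$, this gives $b_2=O(w)$ and $b_1^2=3+O(w)$. ∎

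**Lemma 6.** *If $O$ is any obstacle, $d_O(\mathbf p)>1$ and $m\ge\mu$, then the unit vectors $\mathbf u$ with $d_O(\mathbf p+L\mathbf u)<m$ form a connected set. The same holds with $\le m$.*

*Proof.* Only the points of $O$ within $L+m$ of $\mathbf p$ matter. They form a convex set, so their directions from $\mathbf p$ form a connected set. Each of them is farther than $L-m$ from $\mathbf p$, so it contributes an arc containing its own direction. ∎

Fix a small constant $\delta$. The constants in expressions such as $O(\sqrt\delta)$ will not depend on it.

Follow the center of the large disk along the chord path. A *channel* begins when its gap falls to $\delta$, and ends when the gap next reaches $2\delta$. There are at most $2\ell/\delta$ channels. By Lemma 5(ii), the pair $O,O'$ is constant within each.

Suppose $\gamma(s)$ is within $1+2\delta$ of an obstacle point $\mathbf a$. The nonnegative function $\|\gamma-\mathbf a\|^2-1$ is then $O(\delta)$ at $s$, and has bounded second derivative nearby. Hence
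$$\gamma'(s)\cdot(\gamma(s)-\mathbf a)=O(\sqrt\delta). \tag{8}$$
By (6) and (8), the chord configurations outside channels are $\delta/4$-open. Within a channel, $\gamma$ is a graph of slope $O(\sqrt\delta)$ over an interval $[t_0,t_1]$, which we take to be traversed from left to right.

Translate each chord configuration of the channel vertically, so that the large disk is centered at $(t,0)$. Call the result $q(t)$. The translation has length at most $2\delta$, so the small disk's center stays at least $1-2\delta$ from all obstacles. The large disk stays free, since it moves toward the axis. The heading of $q(t)$ has absolute value at most $\pi/2-c$.

The gradients of $d_O$ and $d_{O'}$ are opposite up to $O(\sqrt\delta)$, so the translation changes the gap by $O(\delta^{3/2})$. The translations at $t_0$ and $t_1$ are therefore $\delta/4$-open paths.

By Lemma 3, *it remains only to join $q(t_0)$ to $q(t_1)$ in each channel*, since everything else costs $O(\ell)$.

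We record one consequence of Lemma 6. With the large disk at $(t,0)$, the directions in which the small disk hits $O$ form an arc of the upper half circle. This arc contains the nearly vertical direction of $\mathbf a$. The situation for $O'$ is symmetric. Hence:

(∗) *If the small disk avoids $O\cup O'$ in a direction within $\pi/2-c$ of the horizontal, then it avoids them in all directions between that one and the horizontal.*

## V. CROSSING A CHANNEL

In this section, the bounds on $T$ omit an additive term $t_1-t_0$.

### A. Small objects

**Proposition 2.** *If $\lambda<\lambda_-$, a channel can be crossed with $T,N=O(1)$. If $\lambda=\lambda_-$, it can be crossed with $T=O(\log(1/\varepsilon))$ and $N=O(\varepsilon^{-1/4})$.*

*Proof.* The object lies within $1+2\rho$ of $\mathbf x$. If $\lambda<\lambda_-$, this is less than $\sqrt3$, so third obstacles are out of reach. Rotate in place to $\psi=0$, drive to $t_1$, and rotate to $q(t_1)$. This is free by (∗).

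Now let $1+2\rho=\sqrt3$. The same motion works unless, at some first $t^*\in[t_0,t_1]$, a third obstacle has a point $\mathbf b$ to the right of $(t^*,0)$ and within $\sqrt3$ of it.

Put $w(t)=\sqrt{g(t,0)}$. By Lemma 5, $\mathbf b=(t^*+\sqrt3,0)+O(\sqrt\delta)$. For $t\in[t^*,t_1]$ with $t\le t^*+1$,
$$\sqrt3-O(w(t))\le\|\mathbf b-(t,0)\|\le\sqrt3-(t-t^*)/2 .$$
Thus $t_1-t^*=O(\sqrt\delta)$, and on $[t^*,t_1]$
$$w(t)\ge c\tau,\qquad\text{where }\tau=\sqrt\varepsilon+t-t^* .$$
On this interval the object center of $q(t)$ is at least $1-2\delta$ from $\mathbf b$. So the heading of $q(t)$ is bounded away from $0$ and has constant sign, say positive.

*Safe headings.* Suppose the robot is within $w=w(t)$ of $(t,0)$, and $A\sqrt w\le\psi\le\pi/2$. The distance from $\mathbf y$ to $(t+\sqrt3,0)$ is at least
$$\sqrt{\rho^2+2\sqrt3L(1-\cos\psi)}-w\ \ge\ \rho+(cA^2-1)w .$$
By Lemma 5(ii), the object avoids all third obstacles if $A$ is a large constant, which we can choose independently of $\delta$.

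*The motion.* At $t^*$, rotate to heading $A\sqrt w$. If $t^*=t_0$, do so directly from $q(t_0)$. Otherwise do so from heading $0$, which is safe because no third obstacle ahead is yet closer than $\sqrt3$.

Then advance in steps of length $\Delta t=cw^{3/2}$. A step consists of a forward move at heading $A\sqrt w$ and a backward move at heading $2A\sqrt w$. These form a triangle with base $\Delta t$ on the axis, sides at most $2\Delta t$, and height at most $2Acw^2$.

Order the two moves so that the triangle lies on the side of the farther of $O,O'$, whose distance is at least $1+w^2/2$. That distance function is convex, and its gradient has horizontal component $O(w)$. The robot is therefore free when $c$ is small. The object's center stays within $O(\delta^{1/4})$ of the axis, so the object avoids $O\cup O'$. At $t_1$, rotate to $q(t_1)$.

*The cost.* Each step has $N\le2$ and $T=O(\sqrt w)=O(\Delta t/\tau)$, including its share of the rotations between steps. The steps that start in one dyadic range of $\tau$ thus cost $T=O(1)$ and $N=O(\tau^{-1/2})$. Sum over the ranges with $\tau\ge\sqrt\varepsilon$. ∎

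### B. Large objects

**Proposition 3.** *If $\lambda>\lambda_+$, a channel can be crossed with $T,N=O(1)$. If $\lambda=\lambda_+$, it can be crossed with $T=O(\varepsilon^{-1/2})$, and it can be crossed with $N=O(\varepsilon^{-2/3})$.*

*Proof.* Let $\varphi_{\rm ref}(t)$ be the angle $\varphi$ of $q(t)$. By reflection, assume $\varphi_{\rm ref}(t_0)\ge0$. Put
$$R'=(R+2-r)/2,\qquad K=\{d_O\le R'\}.$$
By (5), $R\le R'\le2-r$ and $R'>1$. So $K$ is convex, contains $(t,0)$ for $t\in[t_0,t_1]$, and is more than $r+2\varepsilon$ from every third obstacle.

*Step 1: two safe starts.* We claim that the straight push to $t_1$ is free from either of the following:

- (a) a position $X(t,\varphi)\in\partial K$ with $t\in[t_0,t_1]$ and $0\le\varphi\le\bar\theta$;
- (b) the position $X(t_0,0)$, if it is free.

In (a), the robot stays on or above the axis, so it avoids $O'$. It avoids $O$ by Lemma 4. It always moves toward $\mathbf y\in K$, so it stays in $K$ and avoids the third obstacles.

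In (b), the robot sweeps only its initial disk, points swept by the object, and the rectangle $[t_0-L,t_0]\times[-r,r]$. This rectangle misses $O\cup O'$. Each of its points is within $\sqrt{L^2+1}+O(\sqrt\delta)<2$ of $\mathbf a$ or $\mathbf a'$, so it also misses the third obstacles.

*Step 2: a starting angle $\varphi_0$.* If $X(t_0,\bar\theta)\in K$, let $\varphi_0$ be the least $\varphi\ge0$ with $X(t_0,\varphi)\in K$. This gives a safe start. When $r<r_c$ we are always in this case, because $\|X(t_0,\bar\theta)-\mathbf a\|\le R+O(\sqrt\delta)\le R'$.

In the remaining, *exceptional*, case we have $r=r_c$, $R'=2-r$ and $\bar\theta=\theta$. The vector $\mathbf a-X(t_0,\theta)$ is nearly horizontal and has length $2-r+O(\sqrt\delta)$. So there is a first $t^*=t_0+O(\sqrt\delta)$ at which $\mathbf P=X(t^*,\theta)$ lies in $K$.

The unit vector from $\mathbf P$ to its nearest point of $O$ has nonnegative entries: the first because $t^*$ is a first entry time, the second because $P_2<1$. For $t\le t^*$, put $\tau=t^*-t$ and
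$$\mathbf S(t)=X(t,\theta+4\tau)=\mathbf P+\tau\,(4L\sin\theta-1,\ 4L\cos\theta)+O(\tau^2).$$
Both entries of the coefficient of $\tau$ exceed $2.4$, so
$$2-r-O(\tau)\le d_O(\mathbf S(t))\le2-r-2\tau . \tag{9}$$
In this case set $\varphi_0=\theta+4(t^*-t_0)$.

*Step 3: reaching the start.* With the object fixed at $(t_0,0)$, we claim that the angle can be turned freely from $\varphi_{\rm ref}$ to $\varphi_0$ or to $0$. By (∗), only third obstacles matter.

Suppose $\varphi_{\rm ref}\ge\varphi_0$. By Lemma 6, the directions that put the robot's center in $K$ form an arc. It contains $\varphi_0$ and the direction of $\mathbf a$, but not the downward direction. So it contains $[\varphi_0,\varphi_{\rm ref}]$, which is therefore free.

Suppose $\varphi_{\rm ref}<\varphi_0$. A point $(t_0+b_1,b_2)$ of a third obstacle that is hit at an angle in $[0,\varphi_0]$ satisfies (7), as well as $b_1\le r$, $b_2\ge-r$ and $b_1^2+b_2^2\le(1+2r)^2<5.09$. These inequalities confine $(b_1,b_2)$ to
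$$[-2.3,-1.7]\times[-0.63,1.05],$$
whose diameter is less than $2$. So at most one third obstacle is involved. Its blocked arc contains neither $\varphi_{\rm ref}$ nor $\varphi_0$. Hence one of $[0,\varphi_{\rm ref}]$ and $[\varphi_{\rm ref},\varphi_0]$ is free, proving the claim.

This turn is a $\delta/4$-open path, since the obstacle normals at $\mathbf y$ are nearly vertical and $|\varphi|\le\pi/2-c$. Lemma 3 realizes it at bounded cost. If it ends at a safe start, push to $t_1$ and go to Step 5.

*Step 4: the exceptional case.* The robot is at $\mathbf S(t_0)$. From $\mathbf S(t)$, push by $c\tau$, and then use swings to correct the angle by $O(c\tau)$ and return to the curve $\mathbf S$. Two kinds of swing are available, both with $\Gamma$ horizontal and $\mathbf n$ pointing up.

*Short swings* have $h=c\tau$ and $\alpha=c\tau^2$. The robot stays within $O(c\tau)$ of $\mathbf S(t)$, so it is free by (9). The open disk of radius $2-r$ about $\mathbf P$ misses $O$, and it contains the disk of radius $\tau/2$ about $(t,1)$. For small $c$, the part of the object above height $1$ stays in this last disk, so the object is free too. One correction costs $T=O(\tau^{-1})$ and $N=O(\tau^{-2})$.

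*Long swings* have $h=c$ and $\alpha=c\varepsilon$. The object stays in the strip between $O$ and $O'$, out of reach of third obstacles. A push from a point of $K$ keeps the robot in $K$, so by Lemma 2 the robot stays within $\varepsilon$ of $K$. It also stays clear of $O\cup O'$, since $h$ is small. One correction costs $T,N=O(1+\tau/\varepsilon)$.

Stop if $t_1$ is reached. Otherwise, once $\tau\le c\varepsilon$, the margin $2\varepsilon$ around $K$ allows a final push to $\min\{t^*,t_1\}$, followed by $O(1)$ long swings. If $t^*<t_1$, the robot is now at the safe start $\mathbf P$, and we push to $t_1$.

The values of $\tau$ decrease geometrically. Choosing the better kind of swing for each, we can achieve either of
$$T=O\Big(\sum_\tau\min\{\tau^{-1},\tau/\varepsilon\}\Big)=O(\varepsilon^{-1/2}),\qquad N=O\Big(\sum_\tau\min\{\tau^{-2},\tau/\varepsilon\}\Big)=O(\varepsilon^{-2/3}).$$

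*Step 5: returning to $q(t_1)$.* The tractrix, preceded by $\mathbf S$ if Step 4 was used, defines a continuous free angle $\varphi(t)$ on $[t_0,t_1]$. Let $\Sigma(t)$ be the open annular sector about $(t,0)$, with radii $1$ and $L+r$, between the directions $\varphi(t)$ and $\varphi_{\rm ref}(t)$. The turn between these two angles is free exactly when $\Sigma(t)$ contains no obstacle point. This holds at $t_0$ by Step 3.

Suppose an obstacle point lies in $\Sigma(t_1)$, and let $t$ decrease. The point cannot leave through a straight side, since these are diameters of free robot disks. It cannot leave through the inner arc, since the object has positive clearance. While in the sector it lies to the left of $(t,0)$, so its distance from $(t,0)$ decreases, and it cannot leave through the outer arc. It would thus lie in $\Sigma(t_0)$, a contradiction.

So the turn to $q(t_1)$ is free. As in Step 3, it is realized at bounded cost. ∎

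Propositions 1–3 and the reduction in Section IV-B give the first half of our result.

**Theorem 1.** *Under Assumptions 1 and 2, for each fixed $\lambda$, the quantities $T^*$ and $N^*$ are at most of the orders in Table I.*

## VI. LOWER BOUNDS

### A. A ring of gates

Fix an angle $\chi\in(0,\pi/6]$. The workspace is built from the following parts.

- A *gate* is a copy of the empty rectangle $[0,20]\times[-1,1]$.
- A *shoulder* is the segment of length $20$ from $(0,1)$ in the direction $(-\sin\chi,\cos\chi)$. The other three corners have shoulders by symmetry.
- The left *baffle* is the convex hull of two segments: the one of length $20$ from $\mathbf b=(-2\cos\chi,\,1-2\sin\chi)$ in that same direction, and its mirror image in the horizontal axis. The right baffle is symmetric.

Place $n>\pi/\chi$ gates radially, equally spaced around a large circle. Between each two consecutive gates put a *brick*, the convex hull of the two facing long sides and their four shoulders. The obstacles are the bricks and the baffles.

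Each gate sees its neighbors at an angle close to $\pi/n<\chi$ from its own vertical. For a large enough circle, the long sides and shoulders are therefore edges of the bricks, and all obstacles are at least $2$ apart. Put $\mathbf x^0$ at the center of the circle and $\mathbf p^*$ well outside it.

Finally, dilate the picture by $1+\varepsilon$. Gates now have length $H=20(1+\varepsilon)$. Assumption 1 holds with $\varepsilon/2$ in place of $\varepsilon$, which does not affect any order of growth, and $\ell=O(1)$.

Fix a small constant $\kappa$. Suppose the large disk (the robot, if $\lambda=1$) is free, with center $(t,\zeta)$ in a box $[-\kappa,H+\kappa]\times[-\frac12,\frac12]$. Then
$$|\zeta|\le\varepsilon+s^2,\qquad s=\operatorname{dist}(t,[0,H]). \tag{10}$$
So this center enters and leaves a box only through its ends. Since the ring surrounds $\mathbf x^0$, every solution crosses some box from end to end.

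During the crossing the heading stays bounded away from the vertical, or the small disk would hit a brick. By reflection and time reversal, we may assume that *the crossing goes from left to right, with the small disk on the left*. The small disk's center is then $(t,\zeta)+L(-\cos\varphi,\sin\varphi)$, with $|\varphi|\le\pi/2-c$. We bound the cost of this crossing alone.

### B. Objects no larger than the robot

**Lemma 7.** *Suppose $x_1$ changes by $D$ while $|x_2|\le h$ and $|\sin\psi|\ge m$, where $D\ge4h/m$. Then $N\ge Dm/(2h)$ and $T\ge Dm^2/(2h)$.*

*Proof.* In a stroke, $x_2$ is monotone and $dx_1=\cot\psi\,dx_2$, so $x_1$ varies by at most $2h/m$. This bounds $N$. The function $F=x_1-x_2\cot\psi$ changes by at least $D/2$, and $\dot F=x_2\,\omega/\sin^2\psi$. This bounds $T$. ∎

**Proposition 4.** *For $\lambda_-\le\lambda\le1$ and $\chi=\pi/6$, the crossing costs at least the orders in Table I.*

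*Proof.* The baffle has its apex at $(-\sqrt3(1+\varepsilon),0)$.

*Case $\lambda>\lambda_-$.* Here $1+2\rho>\sqrt3$. For $0\le x_1\le\kappa$, the object contains the apex unless $|\sin\psi|\ge c$. Lemma 7, with $D=\kappa$ and $h=\varepsilon$, gives $T,N=\Omega(1/\varepsilon)$.

*Case $\lambda=1$.* We sharpen the bound on $N$. Take $0\le x_1\le\kappa$ and, by symmetry, $\varphi>0$. Up to $O(\varepsilon)$, the coordinates of $\mathbf y-(0,1)$ along the shoulder and along its normal $(\sqrt3/2,1/2)$ are
$$2\sin(\varphi+\tfrac\pi6)-\tfrac{\sqrt3+x_1}{2}\in(0.1,\,2),\qquad \tfrac{\sqrt3x_1-1}{2}-2\cos(\varphi+\tfrac\pi6)\in(-2.3,\,0.6).$$
So $\mathbf y$ projects onto both the shoulder and the facing edge of the baffle. Their normal coordinates are $0$ and $-2$, up to $O(\varepsilon)$. For the object to be free, its normal coordinate must be $-1+O(\varepsilon)$. This determines $\varphi$, up to $O(\varepsilon)$, as a Lipschitz function of $x_1$.

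In one stroke $x_1$ varies by $O(\varepsilon)$, and hence so does $\cot\psi$. Since $x_2$ is monotone and $|x_2|\le\varepsilon$, the stroke changes $F$ by
$$\int\cot\psi\,dx_2-\big[x_2\cot\psi\big]=O(\varepsilon^2).$$
But $F$ must change by $\kappa-O(\varepsilon)$. So $N=\Omega(\varepsilon^{-2})$.

*Case $\lambda=\lambda_-$.* Let $\sqrt\varepsilon\le D\le\kappa/2$, and consider a time interval in which $s=-x_1$ falls from $2D$ to $D$, staying in that range. By (10), $|x_2|\le5D^2$. The squared distance from $\mathbf y$ to the apex is at most $(\rho-s)^2+O(\varphi^2+D^2)$. It must be at least $\rho^2$, so $|\sin\psi|\ge c\sqrt D$.

Lemma 7 gives $N=\Omega(D^{-1/2})$ and $T=\Omega(1)$ on this interval. Taking $D=\sqrt\varepsilon$ yields $N=\Omega(\varepsilon^{-1/4})$. Summing over dyadic $D$ yields $T=\Omega(\log(1/\varepsilon))$. ∎

### C. Objects larger than the robot

Here the baffle holds the robot at an angle from which a straight push would drag it into the corner of the gate.

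**Proposition 5.** *For $1<\lambda\le\lambda_+$ and $\sin\chi=(2-3r_c)/(2-r_c)$, the crossing costs at least the orders in Table I.*

*Proof.* *The baffle.* First take $\varepsilon=0$, $\mathbf y=(0,0)$ and $r=r_c$. By (4) and (5),
$$X(0,\theta_c)=\mathbf b+r_c(\cos\chi,\sin\chi),$$
so at angle $\theta_c$ the robot touches $\mathbf b$. At angles in $[0,\theta_c)$, the horizontal distance from its center to the baffle's vertical front edge is smaller, and the vertical distance is no larger. So all angles $|\varphi|<\theta_c$ are blocked. The same holds for $r>r_c$, since the larger robot contains the smaller one at the same angle.

By compactness, for any fixed $\varphi'<\theta_c$ and for small $\kappa$ and $\varepsilon$,
$$-\kappa\le t\le0\quad\Longrightarrow\quad|\varphi|>\varphi'. \tag{11}$$
Take $\varphi'$ close to $\theta_c$. By reflection, assume $\varphi>0$ at the start of the crossing. Then $x_2>G_2$ initially, with $\mathbf G$ as in (3).

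*An almost conserved quantity.* Each point $\mathbf x$ with $0<x_2<L$ equals $X(\hat t,\hat\varphi)$ for a unique $\hat t$ and $\hat\varphi\in(0,\pi/2)$. So (2) defines a function $I(\mathbf x)$, with gradient $(1,\cot\hat\varphi)$. Along the motion,
$$\dot I=v\,\frac{\sin(\hat\varphi-\varphi)}{\sin\hat\varphi}.$$
While $x_2\ge G_2$, the angle $\varphi$ lies in $[c,\pi/2-c]$, and $\hat\varphi-\varphi=O(|\zeta|)$. Thus
$$|\dot I|=O(|\zeta|\,|v|),\qquad |\dot x_2|\ge c|v|,\qquad I=t+L\ln\frac{\tan(\varphi/2)}{\tan(\theta/2)}+O(|\zeta|). \tag{12}$$
In particular, $x_2$ is monotone in each stroke, and the robot travels $O(1)$ in it.

When the robot is inside the gate, $|x_2|\le1+\varepsilon-r<G_2$. So there is a first time at which $x_2=G_2$, and we consider only the motion up to that time. At height $G_2$, the brick excludes all abscissas from $G_1+O(\varepsilon)$ to $H$, and the robot's abscissa never exceeds $H$. Since $I(\mathbf G)=0$, *the final value of $I$ is at most $O(\varepsilon)$*. Also, by (12), $t<H$ whenever $I\le1$.

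*Case $\lambda<\lambda_+$.* Here $\theta<\theta_c$, and we take $\varphi'>\theta$. By (11) and (12), $I\ge c$ whenever $t\le0$, including at the start. During the final descent of $I$ from $c$ to $O(\varepsilon)$, the object's center is therefore in the gate, and $|\zeta|\le\varepsilon$. By (12), $T,N=\Omega(1/\varepsilon)$.

*Case $\lambda=\lambda_+$.* Here $\theta=\theta_c$. At $(t,\varphi)=(0,\theta)$, the distance from $\mathbf x$ to $\mathbf b$ has derivative $\cos\chi$ in $t$, and derivative $L\sin(\theta+\chi)\in(0,L]$ in $\varphi$. For $t=-s\le0$, the implicit function theorem, with (10) and (11), gives
$$L(\varphi-\theta)\ge s\cos\chi-O(\varepsilon+s^2). \tag{13}$$
Since $\cos\chi/\sin\theta>1.8$, (12) then yields $I\ge s/2-O(\varepsilon)$. In particular $I\ge\kappa/3$ at the start.

Let $\sqrt\varepsilon\le\Delta\le\kappa/3$, and consider the final descent of $I$ from $\Delta$ to $O(\varepsilon)$. Whenever $t\ge0$ during this descent, $|\zeta|\le\varepsilon$. Whenever $t<0$, we have $s=O(\Delta)$, and so $|\zeta|=O(\Delta^2)$. At such times (12) and (13) also give $\varphi=\theta+O(\Delta)$, so $x_2$ lies in a fixed interval of length $O(\Delta)$.

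Take $\Delta=\sqrt\varepsilon$. Then $|\zeta|=O(\varepsilon)$ throughout, and $T=\Omega(\Delta/\varepsilon)=\Omega(\varepsilon^{-1/2})$.

Now take $\Delta=\varepsilon^{1/3}$. Since $x_2$ is monotone, in one stroke the robot travels $O(\Delta)$ with $t<0$, and $O(1)$ with $t\ge0$. The stroke changes $I$ by $O(\Delta^3+\varepsilon)=O(\varepsilon)$. Hence $N=\Omega(\Delta/\varepsilon)=\Omega(\varepsilon^{-2/3})$. ∎

Propositions 4 and 5 give the second half of our result.

**Theorem 2.** *For each fixed $\lambda\in[\lambda_-,\lambda_+]$ and all small $\varepsilon$, there is an instance satisfying Assumptions 1 and 2 in which every solution has $T$ and $N$ at least of the orders in Table I. Its obstacles are convex polygons. Their number, the diameter of the instance and $\ell$ are bounded independently of $\varepsilon$.*

For the remaining ratios, an empty workspace gives $T^*,N^*=\Omega(1)$.

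**Corollary 1.** *Under Assumptions 1 and 2, for every fixed $\lambda>0$, the quantities $T^*$ and $N^*$ have exactly the orders in Table I as $\varepsilon\to0$.*

## VII. CONCLUSION AND FUTURE WORK

Whether the separation in [1] can be lowered to $2\max\{r,\rho\}$ at bounded cost depends only on the ratio of the radii. For a robot of radius 50 cm, the costly objects are those with radii from about 18.3 cm to about 79.8 cm.

For such objects, Theorem 2 rules out, near the limit, every forward-only controller. It also rules out every scheme that steers the object, or the center of the circumscribed disk, along a curve whose length is bounded in terms of the reference path and the obstacle perimeters. Indeed, that center moves at speed $\sqrt{v^2+\rho^2\omega^2}\ge(\rho/L)\|\dot{\mathbf y}\|$. These conclusions persist if the ring is enclosed by a distant wall, as in the bounded workspaces of [1].

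Our upper bounds use a map and do not treat nonconvex walls. It remains open whether a reactive law with a local sensor can attain them, and how Table I changes if the robot may release and regrasp the object.
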